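# Multivariable stochastic adaptive control with separable convex costs: A regret dichotomy and an efficient dither-free scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** A completely observed linear diffusion with $n\ge2$ states, $m$ inputs and an unknown stabilizable pair $(A,B)$ is regulated under a smooth, uniformly convex cost $q(x)+r(u)$ of quadratic growth. It is assumed either that $m<n$, or that $r$ penalizes each input separately, in which case $m$ is arbitrary. There are exactly two possibilities. If the cost is quadratic, or $r$ has more than $n$ independent quadratic directions, no plant is identifiable under its optimal feedback, and no controller has regret $o(\sqrt T)$ outside a null set of plants. For every other such cost, almost every plant is identifiable under its optimal feedback. A constrained maximum likelihood scheme, with no dither and no prior stabilizing controller, then has regret asymptotic to $\Lambda\log T$ almost surely. No controller improves on the explicit constant $\Lambda$ on a set of plants of positive measure. Regret means the excess cost along the sample path, with its martingale and boundary terms removed.

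## I. INTRODUCTION

Lin, Kumar and Seidman [2] asked whether self-tuning works for general cost criteria, and their analysis of quadratic criteria indicated that it does not. Polderman [3] explained the failure geometrically (see also van Schuppen [4]). Optimal linear–quadratic (LQ) control requires the true parameter, while a linear feedback reveals only the closed-loop matrix. The known remedies include dither, as in Duncan, Guo and Pasik-Duncan [5], and cost-biased estimation, as in Kumar and Becker [6] and Campi and Kumar [7]. Neither avoids a worst-case regret of order $\sqrt T$ (Simchowitz and Foster [8], Ziemann and Sandberg [9]).

Levanony and Caines [1] base a dither-free scheme on this geometry. Their maximum likelihood (ML) estimates approach a manifold $\mathcal I$ of models with indistinguishable closed-loop dynamics, and they seek the true parameter by minimizing the optimal cost on $\mathcal I$. This raises an earlier question: which cost criteria produce the loss of identifiability in the first place?

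We answer it for multivariable plants and separable, smooth, uniformly convex costs, under a restriction (H) on how many inputs the input penalty couples. Apart from a null set of plants, there are only two causes. Either the whole cost is quadratic, or there are more quadratically penalized input directions than states. In all other cases ML certainty equivalence (CE), with a safeguard that acts finitely often, has logarithmic regret with the best possible constant. When the input penalty is quadratic, the exceptional plants are described exactly by an observability test.

That nonlinear feedback can restore identifiability is classical (Gustavsson, Ljung and Söderström [10]). Schiffer and Janson [11] exploit it for constrained scalar plants. The closest results on regret are those of Szpruch, Treetanthiploet and Zhang [12] and of Wang, Lee, Ziemann and Matni [13]. They obtain polylogarithmic regret in episodic problems *assuming* that the optimal policy is exciting. Without that assumption, the bounds for convex costs in [12] and in Cassel, Cohen and Koren [14] are of square-root order. Liu [15] and Vignola, Zeilinger and Lee [16] relate the two rates to identifiability in LQ problems with structured uncertainty or singular input weights. Here $(A,B)$ is entirely unknown, there is a single trajectory, and excitation is deduced from the cost. Our notion of efficiency follows Lai [17], and the almost-everywhere form of the lower bound follows Rissanen [18].

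The main difficulty is multivariable. With several inputs it is not enough that the optimal feedback be nonlinear, because one linear combination of its components may still be linear. The feedback solves a nonlinear Bellman equation and need not depend analytically on the plant. We therefore differentiate a supposed linear relation at a Lebesgue density point of the exceptional set. Differentiation in an indistinguishable direction shows that the value function is quadratic along some line. A Liouville argument on a hyperplane, followed by a dimension count, then reduces the problem to a Riccati equation.

Section II states the problem and the main theorem. Section III treats estimation, and Section IV contains the geometric classification. The scheme and its regret are given in Section V, and the lower bounds in Section VI. The Appendix treats the problem with known parameters. No result of [1] is used in the proofs.

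## II. PROBLEM STATEMENT

The plant is
$$dx_t=(A^*x_t+B^*u_t)\,dt+dw_t=\theta^*\phi_t\,dt+dw_t,\qquad \phi_t=(x_t,u_t),\tag{II.1}$$
where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $x_0$ is non-random and $w$ is a standard Brownian motion. We write $\theta=[A,B]$, and $\mathcal S$ is the open set of stabilizable pairs. Norms are Euclidean (Frobenius for matrices). The letters $c,C$ denote positive constants which may change from line to line.

A control law is *admissible* if it is a non-anticipating functional of $x$, and possibly of an independent random seed, such that for every matrix $\theta^*$ equation (II.1) has a global weak solution with $u$ locally square integrable. The functional does not depend on $\theta^*$.

The running cost is $q(x)+r(u)$. The following is assumed throughout.

**(A)** The functions $q$ and $r$ are uniformly convex, have Lipschitz gradients, and vanish with their gradients at the origin. The Hessian $\nabla^2r$ exists and is Lipschitz.

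The convex conjugate $r^*$ then has the same properties as $r$. The classification also uses the next assumption.

**(H)** The inputs split into groups, $u=(u^1,\dots,u^s)$, with $r(u)=\sum_i r_i(u^i)$. The group sizes satisfy $m_i<n$, and $m_i+m_l\le n$ for $i\ne l$.

Thus (H) holds for every $r$ if $m<n$. It holds for every $m$ if $n\ge2$ and each input has its own penalty.

For a differentiable function $h$, define its space of *quadratic directions* by
$$N_h=\{b:\ \partial_bh\text{ is a linear function}\}.$$
The cost is quadratic exactly when $N_q\times N_r=\mathbb R^{n+m}$.

For a known $\theta\in\mathcal S$, the Bellman equation is
$$\tfrac12\operatorname{tr}\nabla^2v+\nabla v\cdot Ax+q-r^*(-B^T\nabla v)=J,\qquad \min v=0.\tag{II.2}$$
For a solution $(v_\theta,J(\theta))$, put
$$y_\theta=-B^T\nabla v_\theta,\quad \kappa_\theta=\nabla r^*(y_\theta),\quad \phi_\theta=(x,\kappa_\theta),\quad \mathcal L_\theta=\tfrac12\operatorname{tr}\nabla^2+(\theta\phi_\theta)\cdot\nabla .$$
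The function $\kappa_\theta$ is the optimal feedback and $\mathcal L_\theta$ generates the optimal closed loop.

**Lemma 2.1**

For every $\theta\in\mathcal S$, (II.2) has a solution $v_\theta\in C^3$ with the following properties. The constants are uniform on compact sets $\mathcal K\subset\mathcal S$.

(a) $cI\le\nabla^2v_\theta\le CI$ and $|J(\theta)|+|\nabla v_\theta(0)|\le C$.

(b) $\mathcal L_\theta$ has an invariant law $\pi_\theta$ with full support and all moments. If $h$ is locally Lipschitz and $|h|\le(1+|x|)^j$, $j\ge0$, then $\mathcal L_\theta g=\pi_\theta(h)-h$ has a $C^2$ solution with $|\nabla g|\le C_j(1+|x|)^j$. Any $C^2$ solution of $\mathcal L_\theta g=\text{const}-h$ with polynomially bounded gradient differs from it by a constant.

(c) For $\Delta=[\Delta_A,\Delta_B]$, let $\dot v_\theta[\Delta]$ be the solution in (b) for $h=\nabla v_\theta\cdot\Delta\phi_\theta$. Then $|\nabla\dot v_\theta[\Delta]|\le C|\Delta|(1+|x|)$. If $\theta,\theta+\Delta\in\mathcal K$, then
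$$|\nabla v_{\theta+\Delta}-\nabla v_\theta|\le C|\Delta|(1+|x|),$$
$$|\nabla v_{\theta+\Delta}-\nabla v_\theta-\nabla\dot v_\theta[\Delta]|\le C|\Delta|^2(1+|x|)^2 .$$

The proof is in the Appendix. The bounds in (c) carry over to $y_\theta$, whose derivative is
$$\dot y_\theta[\Delta]=-\Delta_B^T\nabla v_\theta-B^T\nabla\dot v_\theta[\Delta].$$
Differentiating (II.2) in $x$, and inverting the definition of $\kappa_\theta$, gives
$$\mathcal L_\theta\nabla v_\theta+A^T\nabla v_\theta+\nabla q=0,\qquad \nabla r(\kappa_\theta)=-B^T\nabla v_\theta .\tag{II.3}$$

Let $D(u,y)=r(u)+r^*(y)-u\cdot y$. It is comparable to both $|u-\nabla r^*(y)|^2$ and $|\nabla r(u)-y|^2$. Define the *regret* by
$$\operatorname{Reg}_T(\theta)=\int_0^TD(u_t,y_\theta(x_t))\,dt,\qquad \operatorname{Reg}_T=\operatorname{Reg}_T(\theta^*).$$
With $v=v_{\theta^*}$, Itô's formula gives
$$\int_0^T\big(q(x_t)+r(u_t)\big)dt-TJ(\theta^*)=\operatorname{Reg}_T+v(x_0)-v(x_T)+\int_0^T\nabla v\cdot dw.\tag{II.4}$$
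On paths with cost $O(T)$, the last integral is $o(T)$ and $\liminf v(x_T)/T=0$. Hence the upper limit of the average cost is at least $J(\theta^*)$, a.s.

The linear relations of the optimal loop form the space
$$\Xi(\theta)=\{\xi\in\mathbb R^{n+m}:\ \xi\cdot\phi_\theta\equiv0\}.$$
It is the kernel of both
$$\Sigma(\theta)=\pi_\theta(\phi_\theta\phi_\theta^T)\quad\text{and}\quad\Gamma(\theta)=\int\phi_\theta\phi_\theta^Te^{-|x|^2}dx .$$
Call $\theta$ *exciting* if $\Xi(\theta)=\{0\}$, and *degenerate* otherwise. Denote the two sets by $\mathcal S_+$ and $\mathcal S_0$. Since $\Gamma$ is continuous, $\mathcal S_+$ is open. The limit set of [1] becomes
$$\mathcal I=\{\theta\in\mathcal S:\ (\theta-\theta^*)\phi_\theta\equiv0\},$$
and it contains no exciting model other than possibly $\theta^*$.

For $\theta\in\mathcal S_+$, define
$$H_\theta[\Delta]=\tfrac12\pi_\theta\big(\dot y_\theta[\Delta]^T\,\nabla^2r^*(y_\theta)\,\dot y_\theta[\Delta]\big),\qquad \Lambda(\theta)=E\,H_\theta[Z\Sigma(\theta)^{-1/2}],\tag{II.5}$$
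where $Z$ is an $n\times(n+m)$ matrix of independent standard Gaussian variables. The Appendix shows that $0<\Lambda(\theta)<\infty$.

**Theorem 2.2**

Assume (A) and (H).

(i) Suppose that the cost is not quadratic and $\dim N_r\le n$. Then $\mathcal S_0$ is a Lebesgue null set. For every $\theta^*\in\mathcal S_+$, the dither-free scheme of Section V is strongly consistent, attains the long-run cost $J(\theta^*)$, and satisfies
$$\lim_{T\to\infty}\operatorname{Reg}_T/\log T=\Lambda(\theta^*)\quad\text{a.s.}$$
Every admissible law satisfies $\liminf\operatorname{Reg}_T/\log T\ge\Lambda(\theta^*)$ a.s., for almost every $\theta^*\in\mathcal S$.

(ii) Suppose that the cost is quadratic or $\dim N_r>n$. Then $\mathcal S_0=\mathcal S$. Every admissible law satisfies $\limsup\operatorname{Reg}_T/\sqrt T>0$ a.s., for almost every $\theta^*\in\mathcal S$.

This follows from Theorems 4.5, 5.3, 6.1 and 6.2, of which only the first uses (H). The limits are for a fixed plant and are not claimed to be uniform. Nothing is asserted about the scheme when $\theta^*$ is degenerate.

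## III. CONSTRAINED MAXIMUM LIKELIHOOD ESTIMATION

Introduce the regularized log-likelihood
$$L_t(\theta)=\int_0^t\theta\phi_s\cdot dx_s-\tfrac12\int_0^t|\theta\phi_s|^2ds-\tfrac12|\theta|^2,$$
together with $\Phi_t=I+\int_0^t\phi_s\phi_s^Tds$ and $M_t=\int_0^tdw_s\,\phi_s^T$. Its maximizer $\hat\theta_t$ is the recursive least squares estimate, and
$$\nabla L_t(\theta)=(\hat\theta_t-\theta)\Phi_t,\qquad \hat\theta_t-\theta^*=(M_t-\theta^*)\Phi_t^{-1}.\tag{III.1}$$

Following [1], we constrain the gradient of $L_t$. Here the gradient is normalized and the tolerance grows, so that the true parameter remains feasible:
$$\mathcal E_t=\{\theta:\ |\nabla L_t(\theta)\Phi_t^{-1/2}|\le\delta_t\},\qquad \delta_t^2=2n\log\det\Phi_t+\log(2+t).$$
These are confidence ellipsoids of the kind used by Abbasi-Yadkori and Szepesvári [19].

**Lemma 3.1**

Almost surely, for all large $t$, $\theta^*\in\mathcal E_t$, and hence $|(\theta-\theta^*)\Phi_t^{1/2}|\le2\delta_t$ for all $\theta\in\mathcal E_t$.

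*Proof:* Average the exponential supermartingales $\exp(\langle Z,M_t\rangle-\frac12\int_0^t|Z\phi_s|^2ds)$ over a standard Gaussian matrix $Z$. The result is the continuous nonnegative supermartingale
$$(\det\Phi_t)^{-n/2}\exp\big(\tfrac12|M_t\Phi_t^{-1/2}|^2\big),$$
which is a.s. bounded. Since $\nabla L_t(\theta^*)=M_t-\theta^*$, the claim follows. □

Estimates are updated at the times $t_k=k^3$. Given estimates $\theta_k\in\mathcal S$ determined by the data up to $t_k$, the CE control is
$$u_t=\kappa_{\theta_k}(x_t),\qquad t_k\le t<t_{k+1}.\tag{III.2}$$
Each feedback is globally Lipschitz, so (II.1) has a unique global strong solution.

**Theorem 3.2**

Let $\theta^*$ be arbitrary, let (III.2) be used, and let $\mathcal K\subset\mathcal S_+$ be compact. Almost surely on the event that $\theta_k\in\mathcal K\cap\mathcal E_{t_k}$ for all large $k$,
$$\liminf\lambda_{\min}(\Phi_t)/t>0,\qquad \delta_t^2=o(t).$$
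In particular, $\mathcal E_t$ shrinks to $\{\theta^*\}$ on this event.

*Proof:* We work on the stated event. The martingales below are defined with the factor $1\{\theta_k\in\mathcal K\}$ on the $k$th interval. The finitely many initial intervals contribute $O(1)$ and are ignored. Put $\tilde\theta_t=\theta_k-\theta^*$ on the $k$th interval, and for $\rho\ge1$ let
$$E_\rho(T)=\int_0^T\frac{|\tilde\theta_t\phi_t|^2}{\rho+|x_t|^2}\,dt .$$

By (II.2), the drift of $v_{\theta_k}(x_t)$ is
$$J(\theta_k)-q(x_t)-r(u_t)-\nabla v_{\theta_k}\cdot\tilde\theta_t\phi_t\le C-c|x_t|^2+C|\tilde\theta_t\phi_t|^2 .$$
The quantities $\rho+v_{\theta_k}$ and $\rho+|x|^2$ are comparable, uniformly in $\rho$. Apply Itô's formula to $\log(\rho+v_{\theta_k}(x_t))$. Its martingale part has a bounded integrand, and it has $O(T^{1/3})$ bounded jumps up to time $T$. Thus
$$\log(1+|x_T|^2)+c\int_0^T\frac{|x_t|^2}{\rho+|x_t|^2}dt\le \frac{CT}{\rho}+CE_\rho(T)+o(T),\tag{III.3}$$
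with $c,C$ independent of $\rho$. The integrand of $E_\rho$ is bounded. Hence $\log(1+|x_T|^2)=O(T)$, and $\bar\delta=\limsup\delta_T^2/T$ is finite.

Partition $\mathcal K$ into $N_\epsilon$ cells of diameter at most $\epsilon$. For a given cell, let $k$ be the last index with $t_k\le T$ for which $\theta_k$ lies in the cell. The $k$th interval contributes $O(T^{2/3})$ to $E_\rho(T)$. On the earlier intervals of the same cell,
$$|\tilde\theta_t\phi_t|^2\le2|(\theta_k-\theta^*)\phi_t|^2+2\epsilon^2|\phi_t|^2 .$$
By Lemma 3.1, the first term integrates to at most $8\delta_T^2$ over $[0,t_k]$. Summing over the cells gives
$$\limsup E_\rho(T)/T\le C\epsilon^2+8N_\epsilon\bar\delta/\rho.\tag{III.4}$$

Insert this in (III.3), let $\rho\to\infty$, and then let $\epsilon\to0$. We obtain $\log(1+|x_T|^2)=o(T)$, so $\bar\delta=0$. Now (III.4) gives $E_\rho(T)=o(T)$ for every $\rho$. By (III.3) with $\rho$ large, the state spends asymptotically at least half of the time in the ball $\{|x|^2\le\rho\}$.

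Finally, put
$$\Psi_\theta=\frac{\phi_\theta\phi_\theta^T}{1+|\phi_\theta|^2},\qquad h_\theta(x)=E\int_0^\infty e^{-s}\Psi_\theta(z_s)\,ds,$$
where $dz=\theta^*\phi_\theta(z)ds+dw$ and $z_0=x$. The matrix $h_\theta(x)$ is bounded and jointly continuous. It is positive definite because $\theta$ is exciting and $z_s$ has full support. It is therefore uniformly positive definite for $\theta\in\mathcal K$ and $|x|^2\le\rho$.

On each interval, $h_{\theta_k}(x_t)+\int^t(\Psi_{\theta_k}-h_{\theta_k})(x_s)ds$ is a martingale with bounded increments over unit times. The strong law gives
$$\Phi_T\ge\int_0^T\Psi_{\theta_k}(x_t)\,dt=\int_0^Th_{\theta_k}(x_t)\,dt+o(T)\ge cTI$$
for large $T$, where $k$ is the index of the current interval. □

## IV. GEOMETRIC PROPERTIES

We now determine when $\mathcal S_0$ is small. The subscript $\theta$ is dropped when the plant is fixed. Let $\mathcal X$ be the space of functions spanned by the components of $x$ and $\kappa$. Let $\mathcal Y$ be the space spanned by the components of $x$ and $\nabla v$. Both are finite-dimensional spaces of Lipschitz functions.

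**Lemma 4.1**

If $h$ is convex and $C^1$, $\nabla h(0)=0$, and $\partial_b^2h$ exists and is constant, then $b\in N_h$.

*Proof:* We have $h(x+tb)=h(x)+t\,\partial_bh(x)+\text{const}\cdot t^2$, which is convex in $x$ for each $t$. Drop the last term, divide by $|t|$ and let $t\to\pm\infty$. Then $\partial_bh$ and $-\partial_bh$ are both convex. So $\partial_bh$ is affine, and it vanishes at the origin. □

Let $R=\nabla^2r(0)$, and let $Q$ be the Hessian of $q$ at some point where it exists. Both are positive definite. For $b\in N_q$ and $e\in N_r$, we have $\partial_bq=b^TQx$ and $\partial_er=e^TRu$.

Let $P=P(\theta)$ be the positive definite solution of
$$A^TP+PA-PBR^{-1}B^TP+Q=0,\tag{IV.1}$$
and put $K=R^{-1}B^TP$ and $F=A-BK$. Define $\mathcal O(\theta)$ as the largest $F$-invariant subspace of
$$\{b\in N_q:\ Kb\in N_r\}.$$

**Lemma 4.2**

If the cost is not quadratic, then $\mathcal O(\theta)=\{0\}$ for almost every $\theta\in\mathcal S$.

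*Proof:* Choose $(\zeta_x,\zeta_u)\ne0$ orthogonal to $N_q\times N_r$. If $\mathcal O(\theta)\ne\{0\}$, the pair $(\zeta_x^T-\zeta_u^TK,\ F)$ is unobservable. This confines $(F,K)$ to the zero set of a nonzero polynomial.

As in Polderman's analysis [3], $(F,K)$ determines the plant:
$$F^TP+PF+Q+K^TRK=0,\qquad B=P^{-1}K^TR,\qquad A=F+BK .$$
These equations define a smooth map of $(F,K)$ on the open set where $F$ is Hurwitz. Such a map carries null sets to null sets. □

Under (H), we partition $B=[B_1,\dots,B_s]$ according to the groups of inputs.

**Lemma 4.3**

Suppose that $r$ is quadratic, or that (H) holds and each $B_i$ has full column rank. If $\mathcal X\subset\mathcal Y$, then $N_v=\mathcal O(\theta)$.

*Proof:* Let $b\in\mathcal O(\theta)$, $b_t=e^{Ft}b$ and $e_t=-Kb_t$. Run the optimal loop from a point $x$. By (II.3) and (IV.1), the processes $b_t\cdot\nabla v(x_t)$ and $b_t^TPx_t$ have the same drift, namely $-b_t^TQx_t-e_t^TRu_t$. Their expectations tend to zero, so their initial values agree. Thus $\partial_bv=b^TPx$ and $b\in N_v$.

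Conversely, let
$$W=\{(b,\nu):\ \partial_bv=\nu\cdot x\},$$
and take $(b,\nu)\in W$. Then $\nabla^2v\,b\equiv\nu$. Since $\mathcal X\subset\mathcal Y$, the vector $e=\partial_b\kappa$ is constant. Differentiating the second equation in (II.3) gives
$$\nabla^2r(\kappa(x))\,e=-B^T\nu .$$
If $r$ is not quadratic, each block $\nabla r_i^*(-B_i^T\nabla v)$ of $\kappa$ maps onto $\mathbb R^{m_i}$, and $\nabla^2r$ is block diagonal. In either case, therefore, $e\in N_r$ and $Re=-B^T\nu$.

It follows that $\nu\cdot B\kappa=-e\cdot\nabla r(\kappa)=Be\cdot\nabla v$. The inner product of the first equation in (II.3) with $b$ now reads
$$A^T\nu\cdot x+(Ab+Be)\cdot\nabla v+\partial_bq=0.\tag{IV.2}$$
Differentiation along $b$ shows that $\partial_b^2q$ is constant, so $b\in N_q$ by Lemma 4.1. Then (IV.2) says that $W$ is invariant under the linear flow
$$\dot b=Ab-BR^{-1}B^T\nu,\qquad \dot\nu=-Qb-A^T\nu .$$

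Along this flow, $b\cdot\nu$ is nonincreasing. On $W$ we have $b\cdot\nu\ge c|b|^2$ and $|\nu|\le C|b|$, so forward trajectories in $W$ are bounded. But $z=\nu-Pb$ satisfies $\dot z=-F^Tz$, which forces $z=0$. Hence $e=-Kb$ and $\dot b=Fb$, and so $N_v\subset\mathcal O(\theta)$. □

**Corollary 4.4**

Let $r$ be quadratic, with $n$ and $m$ arbitrary. A plant $\theta\in\mathcal S$ is exciting if and only if $Be\notin\mathcal O(\theta)$ for every $e\ne0$. In particular, if $N_q=\{0\}$, every stabilizable plant with $\operatorname{rank}B=m$ is exciting.

*Proof:* Here $\beta\cdot\kappa=-(BR^{-1}\beta)\cdot\nabla v$. Thus $\mathcal X\subset\mathcal Y$, and $\beta\cdot\kappa$ is linear exactly when $BR^{-1}\beta\in N_v$. □

For general $r$, the inclusion $\mathcal X\subset\mathcal Y$ is not automatic. The next proof establishes it at almost every degenerate plant.

**Theorem 4.5**

Assume (H). If the cost is quadratic or $\dim N_r>n$, then $\mathcal S_0=\mathcal S$. Otherwise $\mathcal S_0$ is a Lebesgue null set.

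*Proof:* For a quadratic cost, $\kappa$ is linear. If $\dim N_r>n$, there is a nonzero $e\in N_r\cap\ker B$, and then $e^TR\kappa=e\cdot\nabla r(\kappa)=0$ by (II.3). This proves the first assertion.

In the remaining case, discard a null set of plants so that every $B_i$ and every $[B_i,B_l]$, $i\ne l$, has full column rank, and $B$ is injective on $N_r$. Among the remaining plants, let $\mathcal Z$ be the Borel set on which $\dim\Xi$ has a given positive value. Let $\mathcal Z'\subset\mathcal Z$ consist of its points of density one. By Lebesgue's density theorem, $\mathcal Z\setminus\mathcal Z'$ is null. By Lemma 4.2, it suffices to show that $\mathcal O(\theta)\ne\{0\}$ for every $\theta\in\mathcal Z'$.

Fix $\theta\in\mathcal Z'$ and a nonzero $\xi=(\alpha,\beta)\in\Xi(\theta)$. Necessarily $\beta\ne0$. Since $\mathcal Z'$ has density one at $\theta$, for every $\Delta$ there is a sequence $\epsilon\to0$ with
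$$\theta^\epsilon=\theta+\epsilon\Delta+o(\epsilon)\in\mathcal Z',\qquad \xi^\epsilon\in\Xi(\theta^\epsilon),\qquad \xi^\epsilon\to\xi.\tag{IV.3}$$
The vectors $\xi^\epsilon$ exist because $\Gamma$ is continuous and has constant rank on $\mathcal Z$.

*Step 1: An indistinguishable direction.* The functions
$$\xi^\epsilon\cdot(\phi_{\theta^\epsilon}-\phi_\theta)/\epsilon=-\xi^\epsilon\cdot\phi_\theta/\epsilon$$
belong to $\mathcal X$. A finite-dimensional function space is closed under pointwise limits. So Lemma 2.1(c) gives $\beta^T\nabla^2r^*(y)\,\dot y[\Delta]\in\mathcal X$.

Take $\Delta=a\xi^T$ with $a\in\mathbb R^n$. Then $\Delta\phi_\theta=0$, so $\dot v[\Delta]$ is constant and
$$\dot y[a\xi^T]=-\beta\,(a\cdot\nabla v).\tag{IV.4}$$
Use $p=\nabla v(x)$ as a coordinate. By Lemma 2.1(a), it is a bi-Lipschitz bijection of $\mathbb R^n$. We have shown that
$$\gamma(p)\,a\cdot p\in\mathcal X\quad\text{for all }a,\qquad \gamma(p)=\beta^T\nabla^2r^*(-B^Tp)\,\beta>0.\tag{IV.5}$$

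*Step 2: A quadratic direction of $v$.* Write $d_hf(p)=f(p+h)-f(p)$. By (IV.5), the map $p\mapsto\gamma(p)p$ is Lipschitz. Since $\gamma$ is bounded, $|d_h\gamma(p)|\,|p|\le C|h|$. So $d_h\gamma$ vanishes at infinity.

By (H),
$$\gamma(p)=\sum_i\gamma_i(-B_i^Tp),\qquad \gamma_i=(\beta^i)^T\nabla^2r_i^*\,\beta^i .$$
We separate the terms by finite differences, as in the classical proof of the Darmois–Skitovich theorem. Since $m_i<n$, there are nonzero vectors $a_i\in\ker B_i^T$, and then $d_{a_1}\cdots d_{a_s}d_h\gamma=0$. Each $d_{a_i}$ acts injectively on functions vanishing at infinity. Hence $d_h\gamma=0$ for all $h$, and $\gamma$ is constant.

If $s=1$, it follows that $\gamma_1$ is constant. If $s\ge2$, fix $i$ and $h\in\mathbb R^{m_i}$. For each $l\ne i$, choose $a_l$ with $B_l^Ta_l=0$ and $-B_i^Ta_l=h$. Applying $\prod_{l\ne i}d_{a_l}$ to $\gamma$ gives $d_h^{s-1}\gamma_i=0$. The bounded sequence $j\mapsto\gamma_i(y+jh)$ is then a polynomial, and so it is constant.

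Thus every $\gamma_i$ is constant, and so is $\partial_\beta^2r^*$. Lemma 4.1 gives $\beta\cdot\nabla r^*(y)=R^{-1}\beta\cdot y$ for all $y$. Substituting $y=\nabla r(u)$ shows that $R^{-1}\beta\in N_r$. The relation $\xi\cdot\phi_\theta=0$ therefore becomes
$$\partial_bv=\alpha\cdot x,\qquad b=BR^{-1}\beta\ne0.\tag{IV.6}$$
Since $\gamma$ is a positive constant, (IV.5) also gives $\mathcal Y\subset\mathcal X$.

*Step 3: A linear map from $\mathcal X$ to $\mathcal Y$.* Step 2 applies to each pair $(\theta^\epsilon,\xi^\epsilon)$ in (IV.3). It gives vectors $b^\epsilon\to b$ for which $b^\epsilon\cdot\nabla v_{\theta^\epsilon}$ is linear. Hence
$$b^\epsilon\cdot(\nabla v_{\theta^\epsilon}-\nabla v_\theta)/\epsilon\in\mathcal Y,$$
and in the limit $\partial_b\dot v[\Delta]\in\mathcal Y$ for every $\Delta$.

For $\psi=\zeta\cdot\phi_\theta\in\mathcal X$, put $g=\dot v[b\zeta^T]$. By (IV.6),
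$$\mathcal Lg+(\alpha\cdot x)\,\psi=\lambda\tag{IV.7}$$
for a constant $\lambda$. So $\psi\mapsto\partial_bg$ is a well-defined linear map from $\mathcal X$ to $\mathcal Y$.

*Step 4: The map is injective.* Suppose that $\partial_bg\equiv0$. Since $\alpha\cdot b=b^T\nabla^2v\,b>0$, the matrix
$$\Pi=I-b\alpha^T/(\alpha\cdot b)$$
projects onto the hyperplane $\alpha^\perp$ along $b$. Consider the nondegenerate diffusion on $\alpha^\perp$ given by
$$dz=\Pi\,\theta\phi_\theta(z)\,dt+\Pi\,dw .$$

On $\alpha^\perp$ we have $b\cdot\nabla v=0$, so $\Pi^T\nabla v=\nabla v$. The drift of $v(z_t)$ is therefore at most $\mathcal Lv+C\le C-cv$. Also $|\nabla v|^2\le Cv$. It follows that $z$ has a stationary version with all moments, whose law has full support in $\alpha^\perp$.

Since $g=g\circ\Pi$, we have $\Pi^T\nabla g=\nabla g$ and $\Pi^T\nabla^2g\,\Pi=\nabla^2g$. The second term of (IV.7) vanishes on $\alpha^\perp$. Hence
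$$g(z_t)-g(z_0)=\lambda t+\int_0^t\nabla g(z_s)\cdot dw_s .$$
For the stationary version, taking expectations gives $\lambda=0$. Taking second moments then shows that $t\,E|\nabla g(z_0)|^2$ is bounded in $t$. So $\nabla g=0$ on $\alpha^\perp$, and $g$ is constant on $\mathbb R^n$. By (IV.7), $\psi=0$.

Steps 3 and 4 give $\dim\mathcal X\le\dim\mathcal Y$, while Step 2 gives $\mathcal Y\subset\mathcal X$. Thus $\mathcal X=\mathcal Y$. By Lemma 4.3 and (IV.6), $0\ne b\in N_v=\mathcal O(\theta)$. □

*The scalar example.* The case $n=m=1$ is not covered by (H), but the same conclusion holds. The derivation of (IV.5) did not use (H). At a degenerate density point with $B\ne0$, the space $\mathcal X$ is spanned by $\kappa$, so
$$y\,(r^*)''(y)=\lambda\,(r^*)'(y)$$
for a constant $\lambda$. Letting $y\to0$ gives $\lambda=1$, and hence $r$ is quadratic. By Corollary 4.4, so is $q$.

*Remark.* Neither (H) nor separability can simply be dropped. If $m>n$ and $r$ depends only on $|u|$, then $\kappa_\theta$ takes values in the range of $B^T$, and every plant is degenerate. Next, add to a quadratic cost a small nonnegative smooth function of $(x,u)$ with compact support disjoint from the graph of one optimal feedback. The optimal feedback then stays linear for all nearby plants.

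## V. A DITHER-FREE ADAPTIVE SCHEME

Define
$$G(\theta)=\operatorname{tr}P(\theta)+|\theta|+\operatorname{tr}\Gamma(\theta)^{-1}\quad\text{on }\mathcal S_+,$$
and $G=\infty$ elsewhere. For $Q=R=I$, the first term is the objective minimized in [1].

The function $G$ is continuous on $\mathcal S_+$, and its sublevel sets are compact subsets of $\mathcal S_+$. Indeed, if $G$ is bounded along a sequence, a subsequence of $(\theta,P)$ converges to a solution of (IV.1) with $P\ge0$. Since $Q>0$, the limiting plant is stabilizable. It is exciting by the continuity of $\Gamma$.

The scheme uses the control (III.2), with $\theta_k$ obtained from the problem
$$\text{minimize }G(\theta)\quad\text{subject to}\quad|\nabla L_{t_k}(\theta)\Phi_{t_k}^{-1/2}|\le\delta_{t_k}.\tag{V.1}$$
Let $g_k$ be its value.

1. If $g_k=\infty$, take $\theta_k=[-I,0]$.
2. If $G(\hat\theta_{t_k})\le g_k+1<\infty$, take $\theta_k=\hat\theta_{t_k}$.
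3. Otherwise, take the lexicographically first minimizer of (V.1).

The scheme needs the cost, but no information about the plant.

The next two lemmas hold for any admissible law and are used again in Section VI. Quantities without a parameter subscript now refer to $\theta^*$. Put
$$\eta_t=u_t-\kappa(x_t),\qquad y_t=y_{\theta^*}(x_t).$$
Then $\operatorname{Reg}_T$ is comparable to $\int_0^T|\eta_t|^2dt$. For $h$ and $g$ as in Lemma 2.1(b), Itô's formula gives
$$\int_0^th(x_s)\,ds-t\pi(h)=g(x_0)-g(x_t)+\int_0^t\nabla g\cdot(B^*\eta_s\,ds+dw_s).\tag{V.2}$$

We also use a consequence of the exponential martingale inequality and the Borel–Cantelli lemma. Let $N^j$ be continuous local martingales starting at zero, and let $\lambda_j>0$ be constants. Then a.s., for all large $j$ and all $t$,
$$|N^j_t|\le\lambda_j\langle N^j\rangle_t+\lambda_j^{-1}\log j.\tag{V.3}$$

**Lemma 5.1**

For $\theta^*\in\mathcal S$ there are constants $c,C>0$ such that, a.s.,
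$$\sup_{s\le t}|x_s|^2\le C\int_0^t\big(|\eta_s|^2-c(1+|x_s|^2)\big)^+ds+O(\log t).$$

*Proof:* Denote the integrand by $z_s$. For small $a,c>0$, the drift of $v(x_t)$ satisfies
$$\mathcal Lv+\nabla v\cdot B^*\eta_t\le C+Cz_t-av-a|\nabla v|^2 .$$
Apply Itô's formula to $e^{a(t-j)}v(x_t)$ on $[j,j+1]$, and use (V.3) with $\lambda_j=ae^{-a}$. The term $-a|\nabla v|^2$ absorbs the quadratic variation, leaving
$$v(x_t)\le e^{-a(t-j)}v(x_j)+C\int_j^tz_s\,ds+O(\log j).$$
Iterating over $j$ proves the claim. □

Let $T_j=8^{j^4}$ and $I_j=[8^j,T_j]$. Each $I_j$ is a union of update intervals. On a given sample path, call a sequence of indices $j\to\infty$ *good* if $\operatorname{Reg}_t=O(\log^4t)$, uniformly in $t\in I_j$ along the sequence. The symbol $\tilde O$ hides random constants and powers of $\log t$.

For $t_k\le t<t_{k+1}$, put
$$\hat y_t=y_{\hat\theta_{t_k}}(x_t),\qquad \hat u_t=\nabla r^*(\hat y_t),$$
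with $\hat y_t=0$ if $\hat\theta_{t_k}\notin\mathcal S$. Thus $\hat u$ is the input that unmodified CE would apply.

**Lemma 5.2**

Let $\theta^*\in\mathcal S_+$. Almost surely, along every good sequence and uniformly for $t\in[t_k,t_{k+1}]\subset I_j$,
$$\begin{gathered}|x_t|=\tilde O(1),\qquad \Phi_t=t\Sigma+\tilde O(t^{1/2}),\\ |\hat\theta_t-\theta^*|^2=O(t^{-1}\log\log t),\qquad \hat\theta_t-\hat\theta_{t_k}=\tilde O(t^{-2/3}).\end{gathered}\tag{V.4}$$
Moreover,
$$\int_{I_j}D(\hat u_t,y_t)\,dt=\Lambda\log T_j+o(j^4).\tag{V.5}$$

*Proof:* Only countably many martingales are used, so the exceptional event does not depend on the sequence.

Lemma 5.1 gives $\sup_{s\le t}|x_s|=\tilde O(1)$. In (V.2), apply the Cauchy–Schwarz inequality to the drift and the law of the iterated logarithm to the martingale. For each fixed locally Lipschitz $h$ of polynomial growth, this gives
$$\int_0^th(x_s)\,ds=t\pi(h)+\tilde O(t^{1/2}).\tag{V.6}$$
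Since $\phi_t=\phi_{\theta^*}(x_t)+(0,\eta_t)$, the estimate of $\Phi_t$ follows. Consequently $|M_t|^2=O(t\log\log t)$.

The quadratic variation of $M$ over the $k$th interval is $O(k^2)$. So (V.3) with $\lambda_k=1/k$ gives $M_t-M_{t_k}=\tilde O(t^{1/3})$. By (III.1),
$$\hat\theta_t-\theta^*=t^{-1}M_t\Sigma^{-1}+\tilde O(t^{-1}),$$
and the rest of (V.4) follows.

Put $\Delta_k=\hat\theta_{t_k}-\theta^*$. Taylor's formula for $r^*$ and Lemma 2.1(c) give
$$D(\hat u_t,y_t)=\tfrac12\big(\dot y[\Delta_k]^T\nabla^2r^*(y)\,\dot y[\Delta_k]\big)(x_t)+\tilde O(t^{-3/2}).$$
Apply (V.6) to the coefficients of this quadratic form in $\Delta_k$. The integral over the $k$th interval is
$$(t_{k+1}-t_k)H[\Delta_k]+\tilde O(k^{-3/2}).$$
Write $\bar H[M]=H[M\Sigma^{-1}]$. Then $H[\Delta_k]=t^{-2}\bar H[M_t]+\tilde O(t^{-7/6})$. The errors are summable, so
$$\int_{I_j}D(\hat u_t,y_t)\,dt=\int_{I_j}t^{-2}\bar H[M_t]\,dt+o(1).$$

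Define a symmetric matrix $\Omega$ by $\phi^T\Omega\phi=\sum_{i=1}^n\bar H[e_i\phi^T]$, where the $e_i$ are the coordinate vectors. Then $\operatorname{tr}(\Omega\Sigma)=\Lambda$. By Itô's formula,
$$d\big(\bar H[M_t]/t\big)=-t^{-2}\bar H[M_t]\,dt+t^{-1}\operatorname{tr}(\Omega\,d\Phi_t)+dN_t,$$
where $d\langle N\rangle_t\le Ct^{-2}|M_t|^2|\phi_t|^2dt$.

Integrate over $I_j$. The boundary terms are $O(\log j)$. Integration by parts and (V.4) give
$$\int_{I_j}t^{-1}d\Phi_t=\Sigma\log(T_j/8^j)+o(1).$$
The quadratic variation of $N$ over $I_j$ is therefore $O(j^4\log j)$. By (V.3) with $\lambda_j=j^{-2}$, its increment is $O(j^2\log j)$. This proves (V.5). □

**Theorem 5.3**

Let $\theta^*\in\mathcal S_+$. Under the scheme, almost surely, $\theta_k\to\theta^*$ and $\theta_k=\hat\theta_{t_k}$ for all large $k$. Furthermore,
$$\frac1T\int_0^T\big(q(x_t)+r(u_t)\big)dt\to J(\theta^*),\qquad \frac{\operatorname{Reg}_T}{\log T}\to\Lambda(\theta^*)\quad\text{a.s.}$$

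*Proof:* By Lemma 3.1, eventually $g_k\le G(\theta^*)$. So eventually $\theta_k$ lies in $\mathcal E_{t_k}$ and in the compact set $\{G\le G(\theta^*)+1\}$. By Theorem 3.2, $\mathcal E_t$ shrinks to $\{\theta^*\}$. Since $G$ is continuous at $\theta^*$, rule 2 eventually applies at every update.

Lemma 2.1(c) gives $|\eta_t|\le C|\theta_k-\theta^*|(1+|x_t|)$. The integrand in Lemma 5.1 therefore vanishes for large times, and $|x_t|^2=O(\log t)$. It follows in turn that
$$\delta_t^2=O(\log t),\qquad |\theta_k-\theta^*|^2=O(t_k^{-1}\log t_k),\qquad \operatorname{Reg}_t=O(\log^3t).$$
The limit of the average cost now follows from (II.4).

The sequence of all $j$ is good, and $u=\hat u$ on $I_j$ for large $j$. Lemma 5.2 gives
$$\operatorname{Reg}_{T_j}=O(j^3)+\Lambda\log T_j+o(j^4).$$
Since the regret is nondecreasing and $\log T_{j+1}/\log T_j\to1$, the limit holds along all $T$. □

*Remark.* The theorem has a consequence for the LQ problem of [1]. Run the scheme with $r=|u|^2$ and $q=|x|^2+\epsilon\sum_i(1-\cos x_i)$, where $0<\epsilon<2$. Then $N_q=\{0\}$. By Corollary 4.4, every stabilizable plant with $\operatorname{rank}B=m$ is identified without dither. The added term lies in $[0,2n\epsilon]$, so the long-run LQ cost is within $2n\epsilon$ of optimal.

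## VI. LOWER BOUNDS

We use the Bayesian embedding (Kumar [20]). Fix an admissible law, and let $\mathbb P$ be the joint law obtained by giving $\theta^*$ independent standard Gaussian entries. By Girsanov's theorem [21, Ch. 7], the posterior density at time $t$ is proportional to $e^{L_t(\theta)}$, and hence to
$$\exp\big(-\tfrac12|(\theta-\hat\theta_t)\Phi_t^{1/2}|^2\big).\tag{VI.1}$$
Thus $\hat\theta_t$ is a $\mathbb P$-martingale in the filtration of the observations and the seed. It satisfies
$$d\hat\theta_t=(dx_t-\hat\theta_t\phi_t\,dt)\,\phi_t^T\Phi_t^{-1}.$$
By Fubini's theorem, a statement that holds $\mathbb P$-a.s. holds a.s. for almost every plant.

**Theorem 6.1**

For every admissible law and almost every $\theta^*\in\mathcal S_+$,
$$\liminf_{T\to\infty}\operatorname{Reg}_T/\log T\ge\Lambda(\theta^*)\quad\text{a.s.}$$

*Proof:* Work under $\mathbb P$, on the event that $\theta^*\in\mathcal S_+$ and the lower limit is finite. By monotonicity, the lower limit is attained along a subsequence of the $T_j$. On this subsequence $\operatorname{Reg}_{T_j}=O(j^4)$, so it is good.

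Since $D(\hat u,\hat y)=0$, we have the identity
$$D(u,y)=D(u,\hat y)+D(\hat u,y)+(u-\hat u)\cdot(\hat y-y).$$
The first term is nonnegative, and (V.5) evaluates the integral of the second. It remains to show that the integral of the third over $I_j$ is $o(j^4)$. The bound on the regret and (V.5) give
$$U:=\int_{I_j}|u_t-\hat u_t|^2dt=O(j^4).$$

Define the matrix $a_t$ on the $k$th interval by
$$\langle a_t,\Delta\rangle=(u_t-\hat u_t)\cdot\dot y_{\hat\theta_{t_k}}[\Delta](x_t),$$
with $a_t=0$ if $\hat\theta_{t_k}\notin\mathcal S$. This process does not involve $\theta^*$. Expand $y_\theta$ about $\hat\theta_{t_k}$ and use (V.4) to get
$$(u_t-\hat u_t)\cdot(\hat y_t-y_t)=\langle a_t,\hat\theta_t-\theta^*\rangle+|u_t-\hat u_t|\,\tilde O(t^{-2/3}).$$
The last term integrates to $o(U^{1/2})$ over $I_j$.

With $Y_t=\int_{8^j}^ta_s\,ds$, integration by parts gives
$$\int_{I_j}\langle a_t,\hat\theta_t-\theta^*\rangle\,dt=\langle Y_{T_j},\hat\theta_{T_j}-\theta^*\rangle-\int_{I_j}\langle Y_t,d\hat\theta_t\rangle.\tag{VI.2}$$
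Split $I_j$ into the intervals $J_i=[8^i,8^{i+1}]$, and let $U_i$ be the contribution of $J_i$ to $U$. We have $|a_t|\le C(1+|x_t|)|u_t-\hat u_t|$, and (V.4) gives $\int_{J_i}(1+|\phi_t|^2)dt\le C8^i$. The Cauchy–Schwarz inequality and Young's convolution inequality now yield
$$\sup_{J_i}|Y|\le C\sum_{l=j}^{i}8^{l/2}U_l^{1/2},\qquad \sum_i8^{-i}\sup_{J_i}|Y|^2\le CU.\tag{VI.3}$$

By (VI.3) and (V.4), the first term on the right of (VI.2) is $O((U\log j)^{1/2})$. The second is the terminal value of a $\mathbb P$-local martingale with quadratic variation
$$\int_{I_j}|Y_t\Phi_t^{-1}\phi_t|^2dt\le CU .$$
By (V.3) with $\lambda_j=j^{-2}$, it is $O(j^2\log j)$. Both terms are $o(j^4)$. □

The next theorem is a pathwise counterpart, for convex costs, of the LQ lower bounds in [8, 9]. It uses the same indistinguishable directions.

**Theorem 6.2**

For every admissible law and almost every $\theta^*\in\mathcal S_0$,
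$$\limsup_{T\to\infty}\operatorname{Reg}_T/\sqrt T>0\quad\text{a.s.}$$

*Proof:* Let $\lambda_T\ge1$ be the smallest eigenvalue of $\Phi_T$, and let $\xi_T$ be a corresponding unit eigenvector, chosen measurably. Fix a unit vector $a\in\mathbb R^n$, and put
$$\Delta_T=a\xi_T^T,\qquad \|h\|_T^2=\frac1T\int_0^T|h(x_t)|^2e^{-|x_t|^2}dt .$$
For a compact $\mathcal K\subset\mathcal S$ and $\sigma,\epsilon>0$, define a set which depends only on the data:
$$S_T=\{\theta\in\mathcal K:\ \operatorname{Reg}_T(\theta)\le\epsilon^2\sqrt T,\ \ \|\dot y_\theta[\Delta_T]\|_T\ge\sigma\}.$$

Suppose that $\theta$ and $\theta+s\Delta_T$ both lie in $S_T$. Lemma 2.1(c) and the bound $D(u,y)\ge c|\nabla r(u)-y|^2$ give
$$\sigma|s|-Cs^2\le\|y_{\theta+s\Delta_T}-y_\theta\|_T\le C\epsilon T^{-1/4}.$$
Cut any line parallel to $\Delta_T$ into intervals of length $\sigma/(2C)$. In each interval, $S_T$ has diameter at most $C'\epsilon T^{-1/4}$. Here and below, $C'$ depends only on $\mathcal K$ and $\sigma$.

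By (VI.1), the posterior conditioned on the line is Gaussian with variance $1/\lambda_T$. The maxima of its density on these intervals sum to at most $C'\lambda_T^{1/2}$. Therefore
$$\mathbb P\big(\theta^*\in S_T,\ \lambda_T\le\sqrt T\big)\le C'\epsilon.\tag{VI.4}$$

Now let $E$ be the event that $\theta^*\in\mathcal K\cap\mathcal S_0$ and $\operatorname{Reg}_T=o(\sqrt T)$. For a unit vector $\xi=(\alpha,\beta)\in\Xi(\theta^*)$ we have $\xi\cdot\phi_t=\beta\cdot\eta_t$. So on $E$,
$$\lambda_T\le1+C\operatorname{Reg}_T=o(\sqrt T),\qquad\text{and hence}\qquad \|\xi_T\cdot\phi_{\theta^*}\|_T\to0 .$$

By Lemma 5.1 and (V.2), the time average of each bounded locally Lipschitz function converges to its $\pi$-mean, a.s. on $E$. Since $\pi$ has full support, every limit point of $\xi_T$ lies in $\Xi(\theta^*)$. Formula (IV.4) then gives
$$\liminf\|\dot y_{\theta^*}[\Delta_T]\|_T^2\ge\min_{\xi\in\Xi(\theta^*),\,|\xi|=1}|\beta|^2\ \pi\big((a\cdot\nabla v)^2e^{-|x|^2}\big)>0 .$$

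On the part of $E$ where this lower limit exceeds $\sigma^2$, the event in (VI.4) holds for all large $T$, for every $\epsilon>0$. By Fatou's lemma, that part has probability zero. Letting $\sigma\downarrow0$ and exhausting $\mathcal S$ by compact sets completes the proof. □

## APPENDIX: THE PROBLEM WITH KNOWN PARAMETERS

*Proof of Lemma 2.1(a).* For $\theta\in\mathcal K$, choose bounded gains $K$ such that $F=A-BK$ satisfies $|e^{Ft}|\le Ce^{-at}$, with a common $a>0$. For $0<\rho\le1$, let
$$v^\rho(x)=\inf_uE\int_0^\infty e^{-\rho t}\big(q(x_t)+r(u_t)\big)dt,$$
the infimum being over controls adapted to $w$. This function is convex, and the feedback $-Kx$ shows that $\rho v^\rho(0)\le C$. We claim that
$$c|h|^2\le v^\rho(x+h)+v^\rho(x-h)-2v^\rho(x)\le C|h|^2 .$$

For the upper bound, add $\mp Ke^{Ft}h$ to a control for $x$ and use the result from $x\pm h$. The state changes by $\pm e^{Ft}h$. For the lower bound, average controls for $x+h$ and $x-h$. The half-differences of the states and controls satisfy $\dot z=Az+Be$ with $z_0=h$. Hence $\int_0^1(|z|^2+|e|^2)dt\ge c|h|^2$, and uniform convexity gives the claim.

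By dynamic programming [22], $v^\rho$ is a viscosity solution of the differential equation in (II.2) with $\rho v^\rho$ in place of $J$. Being $C^{1,1}$, it solves this equation almost everywhere, and elliptic regularity makes it a classical solution.

At the minimizer $x_\rho$ of $v^\rho$, the equation gives $q(x_\rho)\le\rho v^\rho(x_\rho)\le C$. So $x_\rho$ is bounded. Along a sequence $\rho\to0$, the functions $v^\rho-v^\rho(x_\rho)$ converge in $C^1_{\rm loc}$ to a distributional solution $v$ of (II.2) satisfying (a). Two applications of interior Schauder regularity give $v\in C^3$. □

*Proof of Lemma 2.1(b).* We have $\mathcal Lv=J-q-r(\kappa)\le C-cv$ and $|\nabla v|^2\le Cv$. Hence $\mathcal Lv^j\le C_j-c_jv^j$ for integers $j\ge1$, and
$$E_x|x_t|^{2j}\le C_j\big(1+e^{-c_jt}|x|^{2j}\big).\tag{A.1}$$
This yields $\pi$, which has full support because the noise is nondegenerate.

Run two optimal trajectories with the same noise, and denote differences by a bar. With $p=\nabla v(x)$, (II.3) shows that the drift of $\bar x\cdot\bar p$ is
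$$-\bar x\cdot\overline{\nabla q}-\bar u\cdot\overline{\nabla r}\le-c\,(|\bar x|^2+|\bar u|^2).\tag{A.2}$$
Since $\bar x\cdot\bar p$ is comparable to $|\bar x|^2$, we obtain $E|\bar x_t|^2\le Ce^{-ct}|\bar x_0|^2$.

Let $\mathsf P_t$ be the transition semigroup. The drift is $C^1$ with bounded derivative, so the Bismut–Elworthy–Li formula [23] gives
$$|\nabla\mathsf P_th|\le Ct^{-1/2}(\mathsf P_th^2)^{1/2},\qquad 0<t\le1 .$$
For $t\ge1$, apply the coupling estimate and (A.1) to $\mathsf P_1h$. This gives $|\nabla\mathsf P_th|\le C_je^{-ct}(1+|x|)^j$.

Thus $g=\int_0^\infty(\mathsf P_th-\pi(h))\,dt$ converges and has the stated gradient bound. It solves the Poisson equation, and it is $C^2$ by elliptic regularity. Uniqueness follows from Itô's formula and the convergence of $\mathsf P_t$ to $\pi$. □

*Proof of Lemma 2.1(c).* A finite-horizon version of the Lipschitz bound is due to Guo, Hu and Zhang [24]. Run the optimal loops of $\theta$ and $\theta+\Delta$ from the same point $x$ with the same noise. By (II.3), their differences satisfy
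$$d\bar x=(A\bar x+B\bar u+e_1)\,dt,\qquad B^T\bar p=-\overline{\nabla r}+e_2,$$
$$d\bar p=-(A^T\bar p+\overline{\nabla q}+e_3)\,dt+d(\text{martingale}).$$
By (A.1), $e=(e_1,e_2,e_3)$ obeys $E|e_t|^2\le C|\Delta|^2(1+|x|)^2$.

Since $A^T=F^T+K^TB^T$, the drift of $\bar p$ is $-F^T\bar p-\zeta$ with $|\zeta|\le C(|\bar\phi|+|e|)$. Moments are bounded, so
$$\bar p_t=E\Big[\int_t^\infty e^{F^T(s-t)}\zeta_s\,ds\ \Big|\ \mathcal F_t\Big].$$
Let $\|z\|^2=E\int_0^\infty e^{-\rho t}|z_t|^2dt$ with $0<\rho\le a$. Young's inequality gives
$$|\bar p_0|+\|\bar p\|\le C(\|\bar\phi\|+\|e\|),\tag{A.3}$$
with $C$ independent of $\rho$.

Apply Itô's formula to $e^{-\rho t}\bar x\cdot\bar p$, which starts at zero. As in (A.2),
$$c\|\bar\phi\|^2\le\rho\|\bar x\|\,\|\bar p\|+C\|e\|\big(\|\bar\phi\|+\|\bar p\|\big).$$
Fix $\rho$ small. Together with (A.3), this gives $\|\bar\phi\|\le C\|e\|$, and so $|\bar p_0|\le C|\Delta|(1+|x|)$. This is the Lipschitz bound. With $\Delta=0$, the argument also shows that the solution satisfying (a) is unique.

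Subtract the two Bellman equations and expand $r^*$ to first order. By the Lipschitz bound,
$$\mathcal L_\theta\big(v_{\theta+\Delta}-v_\theta-\dot v_\theta[\Delta]\big)=\text{const}-h,$$
where $h$ is locally Lipschitz and $|h|\le C|\Delta|^2(1+|x|)^2$. Part (b) gives the second-order bound. Finally, enlarge $\mathcal K$ slightly, replace $\Delta$ by $\epsilon\Delta$ in both bounds, and let $\epsilon\to0$. This gives the bound on $\nabla\dot v_\theta[\Delta]$. □

*Positivity of $\Lambda$.* Finiteness is clear from Lemma 2.1. Let $g=\dot v[\Delta]$ with $\Delta=[I,0]$, so that $\mathcal Lg=\text{const}-x\cdot\nabla v$. For small $\epsilon>0$, we have $\mathcal L(g-\epsilon v)\le C$. Since $g$ has at most quadratic growth, Itô's formula and (A.1) give
$$(g-\epsilon v)(x)\ge-C(1+t)-Ce^{-ct}|x|^2\quad\text{for all }t .$$
Taking $t$ large shows that $g(x)\to\infty$ as $|x|\to\infty$. An exciting plant has $B\ne0$, so $\dot y[\Delta]=-B^T\nabla g$ does not vanish identically. Hence $H_\theta\ne0$ and $\Lambda(\theta)>0$. □
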